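\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\allowdisplaybreaks

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On the Best Decay Rate of a Switched Observer for Non-uniformly Observable Systems: the Exponents 2, 4, and 6}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a target at which observability is lost, an observer has to work with ever smaller excursions. We determine how fast it can then converge, for the single-output switched observer with a common non-strict quadratic Lyapunov function on which Maghenem, Pasillas-L\'epine, Lor\'ia, and Aguado-Rojas base their hybrid controller. Fix the gains, measure time by the integral of the output's modulus, and confine the integral of the output to $[-r,r]$. In dimension $n$, a back-and-forth motion yields an exponential rate of order $r^{2n-2}$ as $r\to0$. We prove that the best asymptotic rate over all outputs is of order $r^2$ if $n=2$, of order $r^4$ if $n=3$, and of order $r^4$ or $r^6$ for every $n\geq4$. An explicit threshold on the gains separates the last two cases, and the larger damping gives the slower rate. For the planar model of braking dynamics, we deduce that no input makes both the state and the observer's transition matrix $o(t^{-1/3})$. The convergent solutions of the hybrid algorithm, tuned as in its published simulations, attain the order $t^{-1/3}$.
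\end{abstract}

\section{Introduction}

``Designing a stable closed-loop based on an observer design requires that some necessary information on the state can be accessed through the output trajectory'' \cite{BGS}. If the target is unobservable, this information dries up as the control goal is approached. The speed of the closed loop then depends on how much an observer can extract from a small motion. An instance is the model of the extended braking stiffness of a tire,
\begin{equation}\label{abs}
\dot z_1=-az_1z_2+u,\qquad \dot z_2=(cz_2+d)z_1,\qquad y=z_1,
\end{equation}
where $a,c,d>0$ and $z_2>-d/c$.

In \cite{MPLA}, Maghenem, Pasillas-L\'epine, Lor\'ia, and Aguado-Rojas steer \eqref{abs} to the origin through a sequence of shrinking limit cycles. The state is estimated by the switched observer of \cite{Hoang}, which extends to any dimension \cite{Aguado}. On the $i$th cycle the estimation error decays like $\exp(-\kappa_{2i}\int|y|\,dt)$ for some $\kappa_{2i}>0$. No rate is given for the closed loop, and slow convergence is reported for the natural tuning. The extension to other bilinear systems is proposed as future work. This raises a question on which both the tuning and the extension depend. {\it How large can $\kappa_{2i}$ be made, if the limit cycle is replaced with the best motion of the same amplitude?}

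We answer this question, up to constant factors, in every dimension and for all gains that satisfy the Lyapunov equation used in \cite{MPLA}. In the plane we also find the constant. There, the limit cycle can be improved by a factor that tends to three, and no choice of input overcomes the closed-loop order $t^{-1/3}$. In dimension $n$, a limit cycle of amplitude $r$ gives the rate $r^{2n-2}$. One would expect this to be optimal, since there is a direction of the state space that no motion of that amplitude excites more strongly. It is not optimal for any $n\geq5$. Suitable periodic motions rotate the weakly observed directions into better observed ones, and {\it the exponent of the best rate never exceeds six}. We also construct invariant cones which show where this mechanism stops.

Exponential stability of switched systems with a non-strict Lyapunov function is established under dwell-time conditions in \cite{Hespanha}, and guaranteed rates are given in \cite{JN,MPLA}. As we shall see, the error dynamics is also a degenerate gradient flow \cite{Anderson}. For such flows the worst rate under persistency of excitation is determined in \cite{CMP}. These results guarantee a rate for all signals in a class, whereas we optimize over the signal under an amplitude constraint. The closest result is the short-time expansion of Achleitner, Arnold, and Carlen \cite[Theorem 2.7]{AAC}, which contains the rate $r^{2n-2}$ of the limit cycle. We do not claim that rate as new.

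Two known ideas enter our construction. One is that repeated projections transport a vector without loss \cite{MS} and may rotate it along a closed loop \cite{Burgarth}. The other is that Lyapunov exponents can be mixed by exchanging directions, unless a dominated splitting prevents it. The latter goes back to Millionshchikov and Ma\~n\'e; see \cite{BV}. Our contribution is to determine which directions this observer can exchange, and for which gains.

\section{The Switched Observer in Normal Form}\label{sec:obs}

Consider a plant with state $z\in\mathbb R^n$, $n\geq2$, and scalar output, together with its observer,
\begin{align}
\dot z&=y(Az+b)+Bu,\qquad y=Cz,\label{plant}\\
\dot{\hat z}&=y(A\hat z+b)+Bu+yK^{\pm}(y-C\hat z).\label{obs}
\end{align}
The gain is $K^+$ if $y>0$ and $K^-$ if $y<0$. System \eqref{abs} corresponds to $A=\left[\begin{smallmatrix}0&-a\\0&c\end{smallmatrix}\right]$, $b=[0\ \,d]^\top$, and $B=C^\top=[1\ \,0]^\top$, and we then write $K^\pm=[k_1^\pm\ \,k_2^\pm]^\top$. The error $\tilde z:=\hat z-z$ satisfies $\dot{\tilde z}=|y|A_1\tilde z$ if $y\geq0$ and $\dot{\tilde z}=|y|A_2\tilde z$ if $y\leq0$, where
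$$A_1:=A-K^+C,\qquad A_2:=-(A-K^-C).$$
The following design condition is that of \cite[Eq.~(4)]{MPLA}.

\begin{assumption}\label{ass}
The pair $(A,C)$ is observable, and there is $P=P^\top>0$ such that $A_i^\top P+PA_i=-C^\top C$ for $i\in\{1,2\}$.
\end{assumption}

\begin{lemma}\label{lem:nf}
Under Assumption \ref{ass}, there are positive numbers $\kappa,\omega_1,\dots,\omega_{n-1}$ and a $P$-orthonormal basis $e_1,\dots,e_n$ in which
$$A_1=J-\kappa e_1e_1^\top,\qquad A_2=A_1^\top,\qquad J:=\sum_{j=1}^{n-1}\omega_j\Omega_j,$$
where $\Omega_j:=e_{j+1}e_j^\top-e_je_{j+1}^\top$. For each observable pair $(A,C)$, all positive values of these numbers can be obtained by a choice of $K^\pm$.
\end{lemma}

All lemmata are proved in the Appendix. For \eqref{abs}, the trace and the determinant of $A_1$ give
\begin{equation}\label{planar}
\kappa=k_1^+-c,\qquad \omega_1^2=-ck_1^+-ak_2^+.
\end{equation}

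From now on $x$ denotes $\tilde z$ in this basis, and $|\cdot|$ is the Euclidean norm in these coordinates, or the induced matrix norm. Let $\Pi_j$ be the orthogonal projector onto $E_j:=\mathrm{span}\{e_{j+1},\dots,e_n\}$, and let $J_j:=\Pi_jJ\Pi_j$. We write $f\asymp g$ if $f/g$ stays between two positive constants, and $f\sim g$ if $f/g\to1$. Constants may depend on $n$ and on the gains.

Define $\tau$ and $s$ by $\dot\tau=|y|$ and $\dot s=y$. For \eqref{abs} we take
\begin{equation}\label{slip}
s=\tfrac1c\ln(1+cz_2/d),
\end{equation}
so that a bound on $s$ is a bound on the regulated variable $z_2$. As a function of $\tau$, $s$ is $1$-Lipschitz. We call any $1$-Lipschitz function a {\it path}. With a prime denoting $d/d\tau$, the error dynamics is
\begin{equation}\label{xeq}
x'=(s'J-\kappa e_1e_1^\top)x.
\end{equation}
Let $\Phi_s(\tau)$ be its transition matrix from $0$ to $\tau$, and note that $|\Phi_s(\tau)|\leq1$. The variable $v:=e^{-sJ}x$ has the same norm as $x$ and satisfies
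\begin{equation}\label{veq}
v'=-\kappa\,\phi(s)\phi(s)^\top v,\qquad \phi(s):=e^{-sJ}e_1.
\end{equation}
Since $J$ is tridiagonal,
\begin{equation}\label{phi}
\phi_j(s)=\gamma_j(-s)^{j-1}+O(|s|^j),\qquad \gamma_j:=\frac{\omega_1\cdots\omega_{j-1}}{(j-1)!}.
\end{equation}

The rate of a path, and the best rate at amplitude $r$, are
$$\lambda(s):=\limsup_{\tau\to\infty}\frac{-\ln|\Phi_s(\tau)|}{\tau},\qquad \Lambda(r):=\sup\{\lambda(s):\ |s(\tau)|\leq r\ \ \forall\tau\geq0\}.$$
We denote by $\Lambda_{lc}(r)$ the rate of the {\it limit cycle}, that is, of the path that travels back and forth between $-r$ and $r$ at unit speed.

\begin{remark}\label{rmk:zigzag}
The supremum is unchanged if it is restricted to periodic paths of slopes $\pm1$ with finitely many reversals per period. Indeed, a long piece of any path can be closed in an extra time at most $2r$, without increasing $|\Phi_s|$. The closed path is a uniform limit of such zigzags in $[-r,r]$, with the same duration and end points. By \eqref{veq} the transition matrices converge, and it remains to repeat one zigzag periodically. A periodic zigzag is generated by a smooth periodic output, which satisfies the dwell-time hypothesis \cite[Assumption 1]{MPLA}. If $CB\neq0$, the plant can be made to follow this output.
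\end{remark}

\section{The Observer-based Hybrid Algorithm}\label{sec:algo}

We recall the controller for \eqref{abs} that is analyzed in \cite[Section 4]{MPLA}. It has parameters $k,z^*_{in}>0$ and $h(i)\in(0,1)$, with $\prod_ih(i)=0$. The input is
\begin{equation}\label{law}
u=az_1\hat z_2-k(z_1-z^*),
\end{equation}
and $|z^*|=2^{-i}z^*_{in}$ during Cycle $i$. Let $\eta:=\hat z_2\,\mathrm{sign}(z^*)$, and let $\Phi_i$ be the transition matrix of $\tilde z$ since the beginning of the cycle. There are two rules.
\begin{itemize}
\item[(R1)] The reference $z^*$ changes sign when $\eta\geq2^{-i}d/c$.
\item[(R2)] The reference is halved, and Cycle $i+1$ begins, when $-2^{-i}d/c\leq\eta\leq0$ and, in the original coordinates, $\Phi_i^\top P\Phi_i\leq\lambda_{\min}(P)h(i)^2I$.
\end{itemize}
A jump is allowed when its condition holds, and it is compulsory when the inequalities are strict. In our norm, the matrix test in (R2) implies that $|\Phi_i|\leq h(i)$. It holds strictly if $|\Phi_i|<h(i)\sqrt{\lambda_{\min}(P)/\lambda_{\max}(P)}$.

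We call a closed-loop solution {\it convergent} if it is defined for all $t\geq0$ and $(z,\tilde z)\to0$. Convergence is the subject of \cite[Theorem 1]{MPLA}. Our concern is its speed.

\section{Main Statements}\label{sec:main}

\begin{theorem}\label{thm1}
Let Assumption \ref{ass} hold, with fixed gains, and let
\begin{equation}\label{m}
m:=\begin{cases}
1&\text{if } n=2,\\
2&\text{if } n=3,\text{ or if } n\geq4\text{ and }2\kappa\leq\omega_3,\\
3&\text{if } n\geq4\text{ and }2\kappa>\omega_3.
\end{cases}
\end{equation}
There are $c_1,c_2>0$ such that the following hold for small $r>0$.
\begin{itemize}
\item[(i)] $\Lambda_{lc}(r)\asymp r^{2n-2}$. Moreover, every path in $[-r,r]$ satisfies $|\Phi_s(\tau)|\geq1/2$ for all $\tau\leq c_1r^{2-2n}$.
\item[(ii)] Every path in $[-r,r]$ satisfies
$$|\Phi_s(\tau)|\geq\exp\Big(-c_2\int_0^\tau s(\sigma)^{2m}d\sigma\Big)\qquad\forall\tau\geq0.$$
If $n=2$, any $c_2>\kappa\omega_1^2$ is admissible for $r$ small enough.
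\item[(iii)] $\Lambda(r)\asymp r^{2m}$. If $n=2$, then $\Lambda(r)\sim\kappa\omega_1^2r^2\sim3\Lambda_{lc}(r)$ as $r\to0$.
\end{itemize}
\end{theorem}

Thus, the limit cycle has the optimal order if and only if $n\leq3$, or $n=4$ and $2\kappa>\omega_3$. In all other cases it loses at least a factor of order $r^2$. The improvement is asymptotic in time: by item (i), no path halves $|\Phi_s|$ for the first time essentially sooner than the limit cycle does.

The second statement concerns the closed loop. In it, $\Phi(t)$ is the transition matrix of $\tilde z$ from $0$ to $t$ in the original time. Hence, $\Phi(t)\to0$ means that the observer converges, along the given output, from every initial error.

\begin{theorem}\label{thm2}
Consider the plant \eqref{abs} and the observer \eqref{obs} under Assumption \ref{ass}, and let $\chi:=\kappa\omega_1^2/d^2$.
\begin{itemize}
\item[(i)] Let $z$ be a solution, for any locally integrable input, with $z_2(t)\to0$. For each $\varepsilon>0$ there is $c_3>0$ such that
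\begin{equation}\label{cubic}
|\Phi(t)|\geq c_3\exp\Big(-(\chi+\varepsilon)\int_0^t|z_1|z_2^2\Big)\qquad\forall t\geq0.
\end{equation}
If $|\Phi(t)|=O(t^{-\alpha})$ with $\alpha>0$, then $\limsup_{t\to\infty}t|z_1|z_2^2\geq\alpha/\chi$. In particular, $|z(t)|+|\Phi(t)|$ is never $o(t^{-1/3})$.
\item[(ii)] For every tuning of the algorithm of Section \ref{sec:algo}, every convergent solution satisfies $\int_0^\infty|z|^3dt=\infty$. Hence, it is not $O(t^{-\alpha})$ for any $\alpha>1/3$.
\item[(iii)] If $h(i)=1/2$ for all large $i$, every convergent solution satisfies $|\Phi(t)|=O(t^{-1/3})$ and
$$0<\limsup_{t\to\infty}t^{1/3}|z(t)|<\infty.$$
\end{itemize}
\end{theorem}

\subsection*{Proof of Theorem \ref{thm1}}

\underline{\textit{Proof of item (i):}}
A round trip of width $r$ at unit speed has duration $2r$. Its transition matrix $M_r:=e^{rA_2}e^{rA_1}$ is symmetric and positive definite. Let $\mu_1(r)\leq\dots\leq\mu_n(r)$ be its eigenvalues.

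\begin{lemma}\label{lem:gram}
(i) Let $\Psi$ be the transition matrix of \eqref{veq} over $[0,L]$, with $\kappa L<1$, and let $W:=\int_0^L\phi(s)\phi(s)^\top d\tau$. Then,
$$\frac{2\kappa}{(1+\kappa L)^2}W\leq I-\Psi^\top\Psi\leq\frac{2\kappa}{(1-\kappa L)^2}W.$$
(ii) As $r\to0$, we have $1-\mu_j(r)\asymp r^{2j-1}$, and the span $V_j(r)$ of the eigenvectors of $\mu_{j+1},\dots,\mu_n$ tends to $E_j$. If $n=2$, then $1-\mu_2(r)\sim\kappa\omega_1^2r^3/6$.
\end{lemma}

One period of the limit cycle, started at $-r$, has the matrix $M_{2r}$. Therefore,
$$\Lambda_{lc}(r)=\frac{-\ln\mu_n(2r)}{4r}\asymp r^{2n-2},$$
and $\Lambda_{lc}(r)\sim\kappa\omega_1^2r^2/3$ if $n=2$.

Next, along any path in $[-r,r]$, let $v(0)=e_n$ and $p:=\phi(s)^\top v$. By \eqref{veq} and \eqref{phi},
$$(|v-e_n|^2)'=-2\kappa p\,(p-\phi_n(s))\leq\tfrac\kappa2\phi_n(s)^2=O(r^{2n-2}).$$
So $|v-e_n|\leq1/2$ up to a time $c_1r^{2-2n}$.

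\medskip
\underline{\textit{Proof of item (ii):}}
The main step is that no path, however irregular, can move $E_m$ close to its orthogonal complement.

\begin{lemma}\label{lem:cone}
Let $m$ be given by \eqref{m}. There is $\theta>0$ such that, for small $r$ and along every path in $[-r,r]$, the solutions of \eqref{veq} with $v(0)\in E_m$ satisfy $|\Pi_mv|\geq\theta|v|$ for all $\tau\geq0$. If $m=1$, any $\theta<1$ is admissible for $r$ small enough.
\end{lemma}

Take such a solution with $|v(0)|=1$, and let
$$\mathcal D:=-\ln|v(\tau)|=\kappa\int_0^\tau\frac{p^2}{|v|^2}.$$
By the lemma, $(\ln|\Pi_mv|)'\geq-\kappa|p|\,|\Pi_m\phi(s)|/(\theta|v|)$. Since $|\Pi_mv(0)|=1$, the Cauchy--Schwarz inequality yields
$$\mathcal D\leq-\ln|\Pi_mv(\tau)|\leq\frac{\sqrt{\mathcal D}}{\theta}\Big(\kappa\int_0^\tau|\Pi_m\phi(s)|^2\Big)^{1/2}.$$
Hence, $\mathcal D\leq\kappa\theta^{-2}\int_0^\tau|\Pi_m\phi(s)|^2$. By \eqref{phi}, $|\Pi_m\phi(s)|=O(|s|^m)$. If $n=2$, then $|\Pi_1\phi(s)|=|\sin\omega_1s|\leq\omega_1|s|$. Item (ii) follows because $|\Phi_s(\tau)|\geq|v(\tau)|$.

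\medskip
\underline{\textit{Proof of item (iii):}}
The upper bounds on $\Lambda$ follow from item (ii). For the lower bounds, call {\it loop} a path in $[-r,r]$, of finite duration, that starts and ends at $0$. Repeating a loop of duration $L$ and transition matrix $G$ shows that
\begin{equation}\label{repeat}
\Lambda(r)\geq-L^{-1}\ln|G|.
\end{equation}

If $n=2$, take the loop that visits $r$ and $-r$ at unit speed and rests for a time $\sqrt r$ at each of them. Then $L=4r+2\sqrt r\to0$. By symmetry $W$ is diagonal, with entries $\sim L$ and $\sim L\omega_1^2r^2$. Lemma \ref{lem:gram} gives $|G|^2\leq1-(2+o(1))\kappa L\omega_1^2r^2$, as required. More generally, if $n=m+1$, the order $r^{2m}$ is attained by the limit cycle.

It remains to treat $m\in\{2,3\}$ and $n\geq m+2$. The matrices of loops are closed under products. They are also closed under transposition, because reversing a path transposes its matrix. Given $\sigma,\sigma'\in(-r,r)$, we call a matrix {\it attainable from $\sigma$ to $\sigma'$} if it is a limit of transition matrices of \eqref{xeq} along paths in $[-r,r]$ from $\sigma$ to $\sigma'$. No bound is imposed on the durations.

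\begin{lemma}\label{lem:loops}
Let $\sigma,\sigma+t\in(-r,r)$.
\begin{itemize}
\item[(i)] For $1\leq j<n$, $e^{tJ_j}\Pi_j$ is attainable from $\sigma$ to $\sigma+t$.
\item[(ii)] If $n\geq4$ and $\vartheta\geq0$, then $e^{\vartheta D}\Pi_2$ is attainable from $\sigma$ to $\sigma$, where
$$D:=\omega_3\Omega_3-4\kappa e_3e_3^\top.$$
\item[(iii)] If $n\geq5$, then $R\Pi_3$ is attainable from $0$ to $0$ for every $R\in SO(E_3)$.
\end{itemize}
\end{lemma}

In words, $E_3$ can be rotated with arbitrarily small loss, whatever the gains. The directions $e_3$ and $e_4$ are coupled as in a damped oscillator, which is overdamped precisely if $2\kappa>\omega_3$. This leads to the following.

\begin{lemma}\label{lem:rev}
Let $m\in\{2,3\}$ be given by \eqref{m}, let $n\geq m+2$, and let $r$ be small. There is $L_r<\infty$ with the following property. For every matrix $U$ whose columns are an orthonormal basis of a nonzero subspace of $V_{m+1}(r)$, some loop of duration at most $L_r$ has a transition matrix $T$ with $\det(U^\top TU)=0$.
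\end{lemma}

Let $Q$ be the orthogonal projector onto $V_{m+1}(r)$, whose dimension is $q:=n-m-1$. For an integer $N$, set $G_0:=M_r^N$ and $H_0:=QM_r^N$. We construct matrices $G_i$ of loops, and matrices $H_i$, such that
\begin{equation}\label{induct}
H_i=QH_iQ,\quad|H_i|\leq1,\quad\mathrm{rank}\,H_i\leq q-i,\quad|G_i-H_i|\leq2^i\mu_{m+1}(r)^N.
\end{equation}
This holds for $i=0$. Suppose that it holds for some $i<q$. If $H_i\neq0$, let $U$ be an orthonormal basis of the range of $H_i$ and let $T$ be given by Lemma \ref{lem:rev}. Otherwise, let $T:=I$. Define
$$G_{i+1}:=G_i^\top TG_i,\qquad H_{i+1}:=H_i^\top TH_i.$$
If $H_i\neq0$, then $H_{i+1}=H_i^\top U(U^\top TU)U^\top H_i$ has smaller rank than $H_i$. All factors have norm at most one, so $|G_{i+1}-H_{i+1}|\leq2|G_i-H_i|$. Thus, \eqref{induct} holds for $i+1$.

For $i=q$ we get $H_q=0$, so $|G_q|\leq2^q\mu_{m+1}(r)^N$. The duration of this loop is at most $2^q(2rN+L_r)$, and $L_r$ does not depend on $N$. Letting $N\to\infty$ in \eqref{repeat}, with $r$ fixed, we obtain
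$$\Lambda(r)\geq\frac{-\ln\mu_{m+1}(r)}{2^{q+1}r}\asymp r^{2m}.$$
This completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm2}}

\underline{\textit{Proof of item (i):}}
By \eqref{slip}, $s\to0$ and $s=(1+o(1))z_2/d$. Apply item (ii) of Theorem \ref{thm1} from a large time $t_o$ on, with $c_2$ close to $\kappa\omega_1^2$ and $d\tau=|z_1|dt$. This gives
$$|\Phi(t)\Phi(t_o)^{-1}|\geq\exp\Big(-(\chi+\varepsilon)\int_{t_o}^t|z_1|z_2^2\Big),$$
which implies \eqref{cubic}. If $\limsup t|z_1|z_2^2<\alpha/\chi$, then \eqref{cubic}, with $\varepsilon$ small, bounds $|\Phi(t)|$ from below by a multiple of $t^{-\alpha'}$ for some $\alpha'<\alpha$ and all large $t$. This proves the second assertion. The third follows by taking $\alpha=1/3$.

\medskip
\underline{\textit{Proof of item (ii):}}
Along a convergent solution, \eqref{abs}, \eqref{obs}, and \eqref{law} give
\begin{equation}\label{asym}
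\dot z_1=-(k+o(1))z_1+(k+o(1))z^*,\qquad\dot{\hat z}_2=(d+o(1))z_1.
\end{equation}
Suppose that some cycle never ends. As $\hat z_2\to0$, rule (R1) eventually ceases to apply, so $z^*$ becomes a nonzero constant. Then $\dot z_1\to kz^*$, which contradicts $z_1\to0$. Hence, all cycles end. Since $\prod_ih(i)=0$, rule (R2) implies that $\Phi(t)\to0$. By \eqref{cubic}, $\int_0^\infty|z_1|z_2^2=\infty$.

\medskip
\underline{\textit{Proof of item (iii):}}
Let $t_i$ be the time at which Cycle $i$ begins. Below, $i$ is large and the constants do not depend on $i$.

Since $|x|'\geq-\kappa|x|$, rule (R2) requires that $\int_{t_i}^{t_{i+1}}|z_1|\geq\kappa^{-1}\ln2$. As $z_1\to0$, it follows that $t_{i+1}-t_i\to\infty$. By \eqref{asym}, during Cycle $i$,
$$|z_1(t)|\leq e^{-k(t-t_i)/2}|z_1(t_i)|+4z^*_{in}2^{-i}.$$
By induction, $z_1=O(2^{-i})$ during that cycle.

Consider an interval between two consecutive jumps of Cycle $i$. The ratio $\xi:=z_1/z^*$ is bounded, and $\dot\xi\geq k/4$ whenever $\xi\leq1/2$. Hence, $\xi$ changes sign at most once, and $\xi\geq1/2$ after a bounded time. From then on $\dot\eta\asymp2^{-i}$, while $\dot\eta=O(2^{-i})$ throughout. By the two rules, $\eta$ starts in $[-2^{1-i}d/c,\,0]$ and cannot exceed $2^{-i}d/c$. Therefore, the interval has bounded length, and $\hat z_2=O(2^{-i})$ on it.

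Between two consecutive sign changes of $z^*$ in the cycle, $\eta$ goes from $-2^{-i}d/c$ to $2^{-i}d/c$. By \eqref{asym}, $s$ then moves monotonically by at least $2^{-i}/c$ on the subinterval where $\xi>0$. The transition matrix over this subinterval has norm at most $\mu_2(2^{-i}/c)^{1/2}$, and $1-\mu_2(2^{-i}/c)\asymp8^{-i}$ by Lemma \ref{lem:gram}. So the matrix test in (R2) holds strictly after $O(8^i)$ sign changes, and the cycle ends before the next one.

Thus, $t_{i+1}=O(8^i)$. During Cycle $i$ we have $|\Phi|=O(2^{-i})$ by (R2), so $\tilde z$ and $z$ are $O(2^{-i})$ too. This proves that $|z|+|\Phi|=O(t^{-1/3})$. The lower bound follows from item (i) with $\alpha=1/3$. \hfill$\blacksquare$

\section{A numerical example}

The figures below are obtained from the formulae, without simulation. The parameters in \cite[Section 5]{MPLA} are $a=375$, $c=24$, $d=12.5$, $k_1^+=40$, and $k_2^+=-3$. By \eqref{planar}, $\kappa=16$ and $\omega_1^2=165$, so
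$$\Lambda_{lc}(r)\sim880\,r^2,\qquad\Lambda(r)\sim2640\,r^2,\qquad\chi=16.896.$$
The sequence used there has $h(i)=1/2$ for $i\geq9$. By Theorem \ref{thm2}, every convergent solution is $O(t^{-1/3})$ and satisfies
$$\limsup_{t\to\infty}t|z_1|z_2^2\geq\frac1{3\chi}\approx0.0197.$$
Changing finitely many values of $h$ affects neither conclusion.

For a higher-order plant, choose gains for which all $\omega_j=1$. If $n=4$, the characteristic polynomial of $A_1$ is
$$\lambda^4+\kappa\lambda^3+3\lambda^2+2\kappa\lambda+1.$$
The best rate is of order $r^4$ for $\kappa\leq1/2$, and it drops to order $r^6$ as soon as $\kappa>1/2$. If $n=10$, the same two orders and the same threshold apply, while the limit cycle gives $r^{18}$.

\section{Discussion and Future Work}

For the planar case study, the algorithm of \cite{MPLA} already has the best order that its observer allows. To make both the state and the observer's transition matrix decay at a better order, the observer itself has to be changed. In higher dimensions the shape of the excitation becomes a design variable, which may be worth many powers of the amplitude.

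Our bounds concern the observer \eqref{obs}, with fixed gains satisfying Assumption \ref{ass}, and not arbitrary estimators. The motions built in the proof of Theorem \ref{thm1} are long and finely tuned. We have neither estimated their periods nor designed an output feedback that generates them. These two problems are open, and so are the leading constant of $\Lambda$ for $n\geq3$ and the case of several outputs.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:nf}}

Choose coordinates in which $P=I$. Subtracting the two Lyapunov equations shows that
$$J:=\tfrac12(A_1-A_2)=A-\tfrac12(K^++K^-)C$$
is skew-symmetric. Adding them shows that $(K^+-K^--C^\top)C$ is skew-symmetric. This matrix has rank at most one, so it vanishes. Hence,
$$\tfrac12(A_1+A_2)=-\tfrac12C^\top C=-\kappa e_1e_1^\top,$$
with $e_1:=C^\top/|C|$ and $\kappa:=|C|^2/2$. The pair $(J,C)$ is observable, so $e_1,Je_1,\dots,J^{n-1}e_1$ are independent. In their Gram--Schmidt basis $J$ is upper Hessenberg, with positive subdiagonal. Being skew-symmetric, it has the stated form. (The resulting $A_1$ is the classical Schwarz form, up to scaling.)

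Conversely, given the parameters, choose $K$ so that $A-KC$ has the characteristic polynomial of $J$. The observable single-output pairs $(A-KC,C)$ and $(J,\sqrt{2\kappa}\,e_1^\top)$ are then similar. In the coordinates of the latter, take $K^\pm:=K\pm C^\top/2$ and $P=I$.

\subsection{Proof of Lemma \ref{lem:gram}}

Item (i) is the usual comparison of Gramians under output injection; cf.\ \cite{Anderson}. Let $p:=\phi(s)^\top v$ and $p_o:=\phi(s)^\top v(0)$, and let $\|\cdot\|$ be the norm of $L^2(0,L)$. As $|\phi|=1$, we have $|p-p_o|\leq\kappa\int_0^L|p|$, so $\|p-p_o\|\leq\kappa L\|p\|$. The claim follows from
$$|v(0)|^2-|v(L)|^2=2\kappa\|p\|^2,\qquad\|p_o\|^2=v(0)^\top Wv(0).$$

For item (ii), take $s(\tau)=\tau$ on $[0,r]$, so that $\Psi^\top\Psi=M_r$. By \eqref{phi}, $W=r\Delta(\mathsf H+O(r))\Delta$, where $\Delta:=\mathrm{diag}(\gamma_j(-r)^{j-1})$ and $\mathsf H:=[1/(i+j-1)]$ is positive definite. Hence, uniformly in $\xi\neq0$,
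$$\xi^\top(I-M_r)\xi\asymp\sum_{i=1}^nr^{2i-1}\xi_i^2.$$
The min-max principle gives the orders of the eigenvalues. For a unit vector $\xi\in V_j(r)$, the left-hand side is $O(r^{2j+1})$, so $\xi_i=O(r)$ for $i\leq j$. As the dimensions agree, $V_j(r)\to E_j$. If $n=2$, the least eigenvalue of $W$ is $\sim\det W/\mathrm{tr}\,W\sim\omega_1^2r^3/12$, and item (i) gives the last assertion.

\subsection{Proof of Lemma \ref{lem:cone}}

Let $v(0)\in E_m\setminus\{0\}$. We prove the following, uniformly over all paths in $[-r,r]$ and all $\tau\geq0$.
\begin{itemize}
\item[(a)] For each $\varepsilon>0$, $|x_1|\leq\varepsilon|x|$ if $r$ is small.
\item[(b)] If $m\geq2$, then for each $\varepsilon>0$, $|x_2|\leq\varepsilon|\Pi_2x|$ if $r$ is small.
\item[(c)] If $m=3$, there is $\delta>0$ such that $|x_3|\leq e^\delta|\Pi_3x|$ if $r$ is small.
\end{itemize}
Since $|x-v|=O(r)|v|$, these statements imply the lemma.

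For (a), let $\xi:=v_1/|v|$. From \eqref{veq} and $\phi(s)=e_1+O(r)$ we get
$$\xi'=-\kappa\xi(1-\xi^2)+O(r),\qquad\xi(0)=0.$$
For $\varepsilon<1$ and $r$ small, the interval $[-\varepsilon/2,\varepsilon/2]$ is forward invariant. This proves (a).

\subsubsection{A barrier criterion}

Let $j\in\{2,3\}$ with $j\leq m$, so that $j<n$, and assume that the statements on $x_1,\dots,x_{j-1}$ are proved. For $\ell\in\mathbb R$ and $\delta>0$, define
$$g(x):=\ln\frac{|x_j|}{|\Pi_jx|},\qquad\mathcal K:=\{(x,0):\ x\in E_{j-1},\ |x|=1,\ |g(x)-\ell|\leq\delta\}.$$
The set $\mathcal K$ is compact, and $x_j$ and $\Pi_jx$ do not vanish on it. Suppose that $F(x,s)$ is smooth near $\mathcal K$, homogeneous of degree zero in $x$, and equal to $g$ on $\mathcal K$. Suppose also that $F'\leq0$ along \eqref{xeq} whenever $(x/|x|,s)$ is near $\mathcal K$. We claim that, for small $r$,
\begin{equation}\label{barrier}
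g(x(\tau))<\ell+\delta\qquad\forall\tau\geq0.
\end{equation}

Indeed, $\Pi_{j-1}x$ does not vanish, so $g(x(\tau))$ is continuous with values in $[-\infty,\infty]$. It starts below $\ell-\delta$, because $v(0)\in E_j$. If \eqref{barrier} failed, then $g$ would go from $\ell-\delta$ to $\ell+\delta$ on some interval, staying between these values. On that interval $(x/|x|,s)$ is arbitrarily close to $\mathcal K$ for small $r$, by the preceding statements. So $F'\leq0$ and $|F-g|<\delta$ there. But then $F$ starts below $\ell$ and ends above $\ell$, which is a contradiction.

\subsubsection{Construction of the barriers}

Introduce the vector fields $X_i:=\partial_s+(J_ix)\cdot\nabla_x$, with $J_0=J$, and write $\partial_l:=\partial/\partial x_l$. Then,
\begin{equation}\label{fields}
X_{i-1}=X_i+\omega_i(x_i\partial_{i+1}-x_{i+1}\partial_i),\qquad\partial_lX_i-X_i\partial_l=(J_ie_l)\cdot\nabla_x,
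\end{equation}
and along \eqref{xeq} we have
$$F'=s'X_0F-\kappa x_1\partial_1F.$$

On $E_{j-1}\times\mathbb R$, near $\mathcal K$, the function $f_o(x,s):=g(e^{-sJ_{j-1}}x)$ satisfies $X_{j-1}f_o=0$. Regard $E_{j-1}\times\mathbb R$ as the hypersurface $\{x_{j-1}=0\}$ of $E_{j-2}\times\mathbb R$. The field $X_{j-2}$ is transversal to it near $\mathcal K$, because $X_{j-2}x_{j-1}=-\omega_{j-1}x_j$. Hence, $f_o$ extends to a smooth function $f(x_{j-1},\dots,x_n,s)$ with
\begin{equation}\label{first}
X_{j-2}f=0.
\end{equation}
Explicitly, $f(x,s)=f_o(e^{\zeta J_{j-2}}x,s+\zeta)$, where $\zeta=\zeta(x)$ is the small root of $e_{j-1}^\top e^{\zeta J_{j-2}}x=0$. This also shows that $f$ is homogeneous of degree zero.

On the hypersurface, \eqref{fields} and \eqref{first} give $\omega_{j-1}x_j\partial_{j-1}f=X_{j-1}f_o=0$. Therefore,
$$\partial_{j-1}f=x_{j-1}\beta$$
for a smooth function $\beta$. Differentiating \eqref{first} with respect to $x_{j-1}$, we obtain
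\begin{equation}\label{beta}
x_{j-1}X_{j-2}\beta-\omega_{j-1}x_j\beta+\omega_{j-1}\partial_jf=0.
\end{equation}
In particular, $\beta=\partial_jg/x_j=x_j^{-2}>0$ on $\mathcal K$.

\medskip
{\it Proof of (b).} Take $j=2$, $\delta=1$, $\ell=\ln\varepsilon-1$, and $F:=f$. Then $F'=-\kappa x_1^2\beta\leq0$ near $\mathcal K$, and (b) follows from \eqref{barrier}.

\medskip
{\it Proof of (c).} Take $j=3$ and $\ell=0$. As $2\kappa>\omega_3$, we may choose $\delta>0$ with $\omega_3\cosh\delta<2\kappa$. Now $f$ and $\beta$ do not depend on $x_1$, and we define
$$F:=f+\tfrac12x_1^2\beta.$$
We use $X_0=X_1+\omega_1(x_1\partial_2-x_2\partial_1)$, $X_1f=0$, and $\partial_2f=x_2\beta$. The terms of first order in $x_1$ cancel, which leaves
\begin{equation}\label{Fprime}
F'=x_1^2\Big[\frac{s'}2\big(X_1\beta+\omega_1x_1\partial_2\beta\big)-\kappa\beta\Big].
\end{equation}
To compute $X_1\beta$, apply $X_1$ to \eqref{beta} and set $x_2=0$. There, by \eqref{fields} and \eqref{first},
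$$X_1x_2=-\omega_2x_3,\qquad X_1x_3=-\omega_3x_4,\qquad X_1\partial_3f=\omega_2\partial_2f-\omega_3\partial_4f=-\omega_3\partial_4f.$$
It follows that $2x_3X_1\beta=\omega_3(x_4\beta-\partial_4f)$. On $\mathcal K$ we have $\beta=x_3^{-2}$ and $\partial_4f=-x_4/|\Pi_3x|^2$. Hence,
$$\frac{|X_1\beta|}{\beta}=\frac{\omega_3|x_4|}{2|x_3|}\Big(1+\frac{x_3^2}{|\Pi_3x|^2}\Big)\leq\omega_3\cosh g(x)<2\kappa.$$
The bracket in \eqref{Fprime} is thus negative on $\mathcal K$ for all $|s'|\leq1$. By compactness it is negative near $\mathcal K$, and (c) follows from \eqref{barrier}.

\subsection{Proof of Lemma \ref{lem:loops}}

Attainability is preserved by limits, and by products when the end points match. Note also that \eqref{xeq} is invariant under translations of $s$. We use the elementary product formula: if $\Pi$ is a projector and $Y(\epsilon)=\Pi Y(\epsilon)\Pi=\Pi+\epsilon G+o(\epsilon)$, then $Y(\vartheta/N)^N\to e^{\vartheta G}\Pi$ as $N\to\infty$.

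\subsubsection{Proof of item (i)}

Let $N:=\lceil\rho^{-2j}\rceil$ and $\rho\to0$. By Lemma \ref{lem:gram}, $\mu_i(\rho)^N$ tends to $0$ for $i\leq j$ and to $1$ for $i>j$, while $V_j(\rho)\to E_j$. Hence, $M_\rho^N\to\Pi_j$, and $\Pi_j$ is attainable from any point of $(-r,r)$ to itself. Since $\Pi_jA_1\Pi_j=J_j$, for $t>0$ we get
$$(\Pi_je^{tA_1/N}\Pi_j)^N\to e^{tJ_j}\Pi_j.$$
For $t<0$, replace $tA_1$ with $|t|A_2$.

\subsubsection{A small loop, and proof of item (ii)}

Let $j\in\{2,3\}$ and $n\geq j+2$. Starting at $\sigma$, move up by $\rho$ as in item (i), then down by $2\rho$ at unit speed, and then up by $\rho$ as in item (i) again. For small $\rho$, this shows that
$$T_\rho:=\Pi_j\,e^{\rho J_{j-1}}\,e^{2\rho A_2}\,e^{\rho J_{j-1}}\,\Pi_j$$
is attainable from $\sigma$ to $\sigma$. Here the factors $\Pi_{j-1}$ have been absorbed in $\Pi_j$, as they commute with $J_{j-1}$. We claim that
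\begin{equation}\label{hol}
T_\rho=\Pi_j+\frac{\omega_{j-1}^2\omega_j^2}{15}\rho^5\big(\omega_{j+1}\Omega_{j+1}-4\bar\kappa\,e_{j+1}e_{j+1}^\top\big)+O(\rho^6),
\end{equation}
where $\bar\kappa:=\kappa$ if $j=2$ and $\bar\kappa:=0$ if $j=3$.

For $|t|\leq\rho$, let $Y(t):=e^{tJ_{j-1}}e^{(t+\rho)A_2}e^{\rho J_{j-1}}$. Then $|Y|\leq1$, $Y(-\rho)=I$, $T_\rho=\Pi_jY(\rho)\Pi_j$, and
$$\frac{dY}{dt}=e^{tJ_{j-1}}(A_2+J_{j-1})e^{-tJ_{j-1}}Y.$$
We have $A_2+J_{j-1}=A_o-\omega_{j-1}\Omega_{j-1}$, where $A_o:=-\kappa e_1e_1^\top-\sum_{l<j-1}\omega_l\Omega_l$ acts on the first $j-1$ coordinates only.

Fix a unit vector $x_o\in E_j$, and write $Y(t)x_o=\xi(t)+\zeta(t)$ with $\xi\perp E_{j-1}$ and $\zeta\in E_{j-1}$. With $w(t):=e^{tJ_{j-1}}e_j$,
$$\frac{d\xi}{dt}=A_o\xi+\omega_{j-1}e_{j-1}w^\top\zeta,\qquad\frac{d\zeta}{dt}=-\omega_{j-1}w\,\xi_{j-1},$$
and $\xi(-\rho)=0$, $\zeta(-\rho)=x_o$. First, $\xi=O(\rho)$, so $\zeta=x_o+O(\rho^2)$. Since $w^\top x_o=O(\rho)$, this improves to $\xi=O(\rho^2)$ and $\zeta=x_o+O(\rho^3)$. Also, $e_{j-1}^\top e^{tA_o}e_{j-1}=1-\bar\kappa t+O(t^2)$. Let
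$$\psi(t):=\Pi_jw(t)=\omega_j\big(te_{j+1}+\tfrac12\omega_{j+1}t^2e_{j+2}\big)+O(|t|^3).$$
Variation of constants gives
$$\xi_{j-1}(t)=\omega_{j-1}\int_{-\rho}^t\big(1-\bar\kappa(t-t')\big)\psi(t')^\top x_o\,dt'+O(\rho^4).$$
Integrating the equation for $\Pi_j\zeta$, we obtain
$$T_\rho-\Pi_j=-\omega_{j-1}^2\iint_{-\rho<t'<t<\rho}\big(1-\bar\kappa(t-t')\big)\psi(t)\psi(t')^\top dt'\,dt+O(\rho^6).$$
Over this triangle,
$$\iint tt'=0,\qquad\iint t\,t'^2=\tfrac2{15}\rho^5,\qquad\iint t^2t'=-\tfrac2{15}\rho^5,$$
and terms of degree four or more contribute $O(\rho^6)$. This proves \eqref{hol}. Item (ii) follows from the product formula, with $j=2$ and $\epsilon=\rho^5$.

\subsubsection{Proof of item (iii)}

For $j=3$, \eqref{hol} shows in the same way that $e^{\vartheta\Omega_4}\Pi_3$ is attainable from any $\sigma\in(-r,r)$ to itself. By periodicity, this holds for all real $\vartheta$.

The matrices $R\in SO(E_3)$ for which $R\Pi_3$ is attainable from $0$ to $0$ form a closed subgroup, with inverses obtained by transposition. By item (i), its Lie algebra contains $e^{tJ_3}\Omega_4e^{-tJ_3}$ for $|t|<r$. It therefore contains $\Omega_4$ and all its iterated brackets with $J_3$. The subalgebra $\mathfrak h$ that these generate is invariant under $[J_3,\cdot\,]$.

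Write $e_i\wedge e_l:=e_ie_l^\top-e_le_i^\top$. Suppose that $\mathfrak h$ contains all skew-symmetric matrices on $\mathrm{span}\{e_4,\dots,e_l\}$, which is true for $l=5$. If $l<n$, then
$$[J_3,e_4\wedge e_l]=\omega_l\,e_4\wedge e_{l+1}+\omega_4\,e_5\wedge e_l-\omega_{l-1}\,e_4\wedge e_{l-1},$$
so $e_4\wedge e_{l+1}\in\mathfrak h$. Its brackets with $e_4\wedge e_i$ give $e_i\wedge e_{l+1}$ for $5\leq i\leq l$. By induction, $\mathfrak h=\mathfrak{so}(E_3)$. As $SO(E_3)$ is connected, item (iii) follows.

\subsection{Proof of Lemma \ref{lem:rev}}

It suffices to find, for each $U$, a matrix $T$ attainable from $0$ to $0$ with
\begin{equation}\label{neg}
\det(U^\top TU)<0.
\end{equation}
Indeed, \eqref{neg} is an open condition in $(T,U)$, and the admissible $U$ of each size form a compact set. Hence, finitely many actual loops serve for all $U$. Let $L_r$ be their largest duration. If $s$ is one of them and $\vartheta\in(0,1]$, then $\tau\mapsto\vartheta s(\tau/\vartheta)$ is a loop of duration at most $L_r$. Its matrix depends continuously on $\vartheta$ and tends to $I$ as $\vartheta\to0$. So the determinant vanishes for some $\vartheta$.

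Since $V_{m+1}(r)\to E_{m+1}\subset E_3$, both $\Pi_3$ and $\Pi_2$ are injective on $V_{m+1}(r)$ for small $r$. We distinguish two cases.

\medskip
{\it 1. $U$ has at most $n-4$ columns.} Then $n\geq5$, and $\bar U:=\Pi_3U$ spans a proper subspace of $E_3$. Take one unit vector in this subspace and one unit vector of $E_3$ orthogonal to it. Let $R\in SO(E_3)$ be the half-turn in their plane. Then $R\bar U=\bar US$ with $\det S=-1$. By Lemma \ref{lem:loops}, $T:=R\Pi_3$ is attainable, and
$$\det(U^\top TU)=-\det(\bar U^\top\bar U)<0.$$

{\it 2. $U$ has $n-3$ columns.} Then $m=2$, so $2\kappa\leq\omega_3$, and $U$ spans $V_3(r)$. The matrix $\bar U:=\Pi_2U$ spans a hyperplane of $E_2$, with a unit normal $\nu$ that tends to $e_3$ as $r\to0$. For an invertible map $R$ of $E_2$, Cramer's rule gives
$$\det(\bar U^\top R\bar U)=\det(\bar U^\top\bar U)\,\det R\;\,\nu^\top R^{-1}\nu.$$
So we need an $R$ such that $R\Pi_2$ is attainable, $\det R>0$, and $\nu^\top R^{-1}\nu<0$. The matrix $D$ vanishes on $E_4$. On the plane of $e_3$ and $e_4$ it equals $-2\kappa I+D_o$, where
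$$D_o:=\begin{bmatrix}-2\kappa&-\omega_3\\\omega_3&2\kappa\end{bmatrix},\qquad D_o^2=(4\kappa^2-\omega_3^2)I.$$

If $2\kappa<\omega_3$, take $R:=e^{\vartheta D}$ with $\vartheta:=\pi(\omega_3^2-4\kappa^2)^{-1/2}$. This matrix does not depend on $r$, and $R^{-1}e_3=-e^{2\kappa\vartheta}e_3$. Hence, $\nu^\top R^{-1}\nu<0$ for small $r$.

If $2\kappa=\omega_3$, then $D_o=\omega_3(e_4-e_3)(e_3+e_4)^\top$. Extending $D_o$ by zero on $E_4$, we have $\vartheta^{-1}e^{-2\kappa\vartheta}e^{-\vartheta D}\to-D_o$ as $\vartheta\to\infty$. Take
$$R:=e^{-rJ_2/2}\,e^{\vartheta D}\,e^{rJ_2/2}\,e^{\vartheta D}.$$
Then $\det R>0$, and $R\Pi_2$ is attainable from $0$ to $0$ by items (i) and (ii) of Lemma \ref{lem:loops}. As $\vartheta\to\infty$, the quantity $\vartheta^{-2}e^{-4\kappa\vartheta}\nu^\top R^{-1}\nu$ tends to
$$\omega_3^2\,\big[\nu^\top(e_4-e_3)\big]\,\big[(e_3+e_4)^\top e^{-rJ_2/2}(e_4-e_3)\big]\,\big[(e_3+e_4)^\top e^{rJ_2/2}\nu\big].$$
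As $r\to0$, the three brackets are $-1+o(1)$, $\omega_3r+O(r^2)$, and $1+o(1)$. Their product is negative for small $r$. For each such $r$, a large $\vartheta$ gives \eqref{neg}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BGS} L.~Brivadis, J.-P.~Gauthier, and L.~Sacchelli, ``Output feedback stabilization of non-uniformly observable systems,'' {\it Trudy Mat. Inst. Steklova}, vol.~321, pp.~77--93, 2023. The quotation is from the abstract of the preprint hal-03589760.

\bibitem{MPLA} M.~Maghenem, W.~Pasillas-L\'epine, A.~Lor\'ia, and M.~Aguado-Rojas, ``On observer-based asymptotic stabilization of non-uniformly observable systems via hybrid control: a case study,'' arXiv:2205.12300, 2022. A journal version appeared in {\it IEEE Trans. Automat. Control}, pp.~3174--3181, 2024. We refer throughout to the arXiv text.

\bibitem{Hoang} T.~B.~Ho\`ang, W.~Pasillas-L\'epine, A.~De~Bernardinis, and M.~Netto, ``Extended braking stiffness estimation based on a switched observer, with an application to wheel-acceleration control,'' {\it IEEE Trans. Control Syst. Technol.}, vol.~22, 2014.

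\bibitem{Aguado} M.~Aguado-Rojas, T.~B.~Ho\`ang, W.~Pasillas-L\'epine, A.~Lor\'ia, and W.~Respondek, ``A switching observer for a class of non-uniformly observable systems via singular time-rescaling,'' {\it IEEE Trans. Automat. Control}, vol.~66, 2021.

\bibitem{Hespanha} J.~P.~Hespanha, ``Uniform stability of switched linear systems: extensions of LaSalle's invariance principle,'' {\it IEEE Trans. Automat. Control}, vol.~49, 2004.

\bibitem{JN} P.~Jouan and S.~Naciri, ``Convergence rate of nonlinear switched systems,'' arXiv:1511.01737, 2015.

\bibitem{Anderson} B.~D.~O.~Anderson, ``Exponential stability of linear equations arising in adaptive identification,'' {\it IEEE Trans. Automat. Control}, vol.~22, 1977.

\bibitem{CMP} Y.~Chitour, P.~Mason, and D.~Prandi, ``Worst exponential decay rate for degenerate gradient flows subject to persistent excitation,'' arXiv:2006.02935, 2020.

\bibitem{AAC} F.~Achleitner, A.~Arnold, and E.~A.~Carlen, ``The hypocoercivity index for the short time behavior of linear time-invariant ODE systems,'' arXiv:2109.10784, 2021.

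\bibitem{MS} B.~Misra and E.~C.~G.~Sudarshan, ``The Zeno's paradox in quantum theory,'' {\it J. Math. Phys.}, vol.~18, 1977.

\bibitem{Burgarth} D.~Burgarth, P.~Facchi, V.~Giovannetti, H.~Nakazato, S.~Pascazio, and K.~Yuasa, ``Non-Abelian phases from quantum Zeno dynamics,'' {\it Phys. Rev. A}, vol.~88, 2013.

\bibitem{BV} J.~Bochi and M.~Viana, ``The Lyapunov exponents of generic volume-preserving and symplectic maps,'' {\it Ann. of Math.}, vol.~161, 2005.

\end{thebibliography}

\end{document}
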